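# Differentially Private Pairwise Learning beyond the Pointwise Rate: Optimal Bounds for Non-Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best known risk bound for differentially private pairwise learning can be attained by splitting the $n$ examples into disjoint pairs. It therefore gives no reason to use the remaining pairs. We determine what those pairs are worth. Suppose the loss is convex, $G$-Lipschitz and possibly non-smooth, and its first Hoeffding projection is $\sigma$-Lipschitz. For $n\ge\tilde\Omega(\epsilon^{-4})$, the minimax excess risk under $(\epsilon,\delta)$-privacy on the unit ball of $\mathbb R^d$ is, up to logarithms, the smaller of $G$ and
$$\Big(\sigma+\frac{G}{\sqrt n}\Big)\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\Big).$$
This improves on the pointwise rate by a factor of up to $\sqrt n$. In the degenerate case, about $d^{1/3}$ examples suffice where pointwise learning needs $d^{1/2}$. Our algorithm runs in polynomial time and does not need to know $\sigma$. It also attains the optimal rate for node-private convex optimization with i.i.d. edge records, reducing the privacy cost of the maximum degree $\Delta$ from $\Delta$ to $\sqrt\Delta$. The main tool is a stability theorem for an empirical risk in which each person has a penalized offset.

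## 1 Introduction

Let $z_1,\dots,z_n$ be i.i.d. examples, each belonging to one person, and let $\mathcal W\subset\mathbb R^d$ be a compact convex parameter set of diameter $D$. In pairwise learning, a parameter $w$ is evaluated on two examples at a time through a loss $\ell(w,z,z')$. Ranking, AUC maximization and metric learning all have this form, and their usual losses are convex but not smooth.

Differentially private (DP) pairwise learning was studied by Huai et al. (2020) for smooth losses. Yang et al. (2021a) removed the smoothness assumption through a stability analysis of SGD. They asked whether one can reach the optimal pointwise rate (Bassily et al., 2019),
$$\tilde{\mathcal O}\Big(DG\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\Big)\Big).\tag{1}$$
The answer is yes (Xue et al., 2021; Yang et al., 2021b; Wang et al., 2022). Indeed, (1) follows by running an optimal pointwise algorithm on $\lfloor n/2\rfloor$ disjoint pairs.

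This leaves open whether a private learner gains anything from having $\binom n2$ pairs. Without privacy, the leading error of a U-statistic depends only on its first Hoeffding projection, which can be much smaller than the kernel (Clémençon et al., 2008). With privacy there is an apparent obstruction: one person controls a $2/n$ fraction of the pairs, so the worst-case sensitivity does not improve.

One would like to use the fact that the gradients involving one person largely cancel. This cancellation holds at parameters chosen independently of the data. A learner visits data-dependent parameters, and the subgradients of a non-smooth loss can change completely over an arbitrarily short distance. We overcome this difficulty and obtain the following results.

- We prove a stability theorem for a new estimator, which gives every person an offset with a penalty of entropy type. It uses no smoothness. The estimator is accurate as soon as the gradients cancel at a single point, which need not be known.
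- We show that the minimax rate of private pairwise learning is, up to logarithms and truncation at $DG$,
$$D\Big(\sigma+\frac G{\sqrt n}\Big)\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\Big),\tag{2}$$
where $\sigma$ is the Lipschitz constant of the Hoeffding projection. The upper bound requires $n\ge\tilde\Omega(\epsilon^{-4})$, holds in every dimension, and needs $\sigma$ to be small only at nearly stationary points.
- The same algorithm protects the graph of observed pairs. For $m$ i.i.d. edge records and maximum degree $\Delta$, it has risk $\tilde{\mathcal O}\big(DG(1/\sqrt m+\sqrt{d\Delta}/(m\epsilon))\big)$ when $\min\{\Delta,m/\Delta\}\ge\tilde\Omega(\epsilon^{-4})$. This is optimal, and it improves the privacy term of Aden-Ali et al. (2026) by a factor $\sqrt\Delta$.

**Other Related Work.** The closest statistical result is due to Chaudhuri et al. (2024). Building on Sealfon and Ullman (2019), they estimate one scalar degenerate U-statistic under pure DP, with leading privacy error $\tilde{\mathcal O}(n^{-3/2}/\epsilon)$. Their method reweights a fixed kernel and does not address optimization.

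A square-root gain is also known in user-level private optimization, where each record belongs to one person (Levy et al., 2021). Ghazi et al. (2023) handle non-smooth losses by permuting the records, and we use their argument for i.i.d. edges. Asi and Liu (2024) use the near-independence of a private iterate from one person's data. Neither argument covers $\ell(w,z_i,z_j)$, because these losses are not exchangeable and one person's gradient depends on the whole sample. Learning from edge records was studied by Ganesh et al. (2025) for a public graph, and by Aden-Ali et al. (2026) and Bobocea and Smith (2026) for a private graph. Their noise grows linearly in $\Delta$.

For pointwise losses, penalized offsets give the mean-shift model of robust statistics (She and Owen, 2011) and the Lipschitz extensions used in private optimization (see Lowy, 2026). Our offsets are coupled across edges. They act as multipliers for one constraint per node, much as in the flow extensions of Kasiviswanathan et al. (2013). We also use propose-test-release (Dwork and Lei, 2009), truncated Laplace noise (Geng et al., 2020) and randomized filtering (Tsfadia et al., 2022). Our outer loop is iterative localization (Feldman et al., 2020; Asi et al., 2024), analyzed as in recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

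## 2 Main Results

We first fix the model. A *dataset* $S$ is a simple graph on a public node set $[n]$, $n\ge2$, with a convex $G$-Lipschitz function $f_e:\mathbb R^d\to\mathbb R$ on each edge $e$. For $I\subseteq[n]$, let $S-I$ be the dataset with all edges meeting $I$ deleted. Two datasets are *neighbors* if $S-\{i\}=S'-\{i\}$ for some $i$. Norms are Euclidean, $N_{\mathcal K}(w)$ is the normal cone of $\mathcal K$ at $w$, and $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$.

We assume $0<\epsilon\le1$ and $0<\delta<1$. The notation $\tilde{\mathcal O}$ hides powers of $\ln(n/\delta)$.

Privacy will hold for all datasets. For utility, the graph is fixed and
$$f_{ij}(w)=\ell(w,z_i,z_j,\xi_{ij}).$$
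The node records $z_i$ are i.i.d., the edge records $\xi_{ij}$ are i.i.d. and independent of them, and $\ell$ is symmetric in its two node arguments. Standard pairwise learning is the case of the complete graph with no edge records, where symmetrizing $\ell$ does not change the risk. Define
$$R(w)=\mathbb E\,\ell(w,z,z',\xi),\qquad \epsilon_{\rm risk}(w)=R(w)-\min_{\mathcal W}R,\qquad h(w,z)=\mathbb E_{z',\xi}\,\ell(w,z,z',\xi)-R(w).$$
The function $h$ is the first Hoeffding projection. We call it *$\sigma$-Lipschitz near $w$* if, on some neighborhood of $w$, the map $h(\cdot,z)$ is $\sigma$-Lipschitz for almost every $z$. This always holds with $\sigma=2G$.

The algorithms take a degree bound $\Delta\le n$ and an edge count $m$ as public inputs. Privacy does not depend on these being correct. The rate of interest is
$$\mathcal E(\sigma)=\Big(\sigma+\frac G{\sqrt\Delta}\Big)\Big(\sqrt{\frac\Delta m}+\frac{\Delta\sqrt d}{m\epsilon}\Big).\tag{3}$$
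For the complete graph, $D\mathcal E(\sigma)$ has the order of (2). We use the parameters
$$\begin{gathered}J=\lceil4\log_2n\rceil,\quad \epsilon_0=\frac{\epsilon}{2J},\quad\delta_0=\frac\delta{5J},\quad k=\Big\lceil\frac2{\epsilon_0}\ln\frac n{\delta_0}\Big\rceil,\quad s_0=\Big\lceil5\ln\frac n{\delta_0}\Big\rceil,\\ m_0=\frac m{4J^2},\qquad\kappa=\sqrt{\min\{\Delta,m_0/\Delta\}},\qquad\Lambda=2+\ln(1+10kn).\end{gathered}$$
They satisfy $15\le s_0\le k$ and $5\le\Lambda\le k$. Our standing assumption is
$$\kappa\ge2000k^2.\tag{4}$$
It holds when $\min\{\Delta,m/\Delta\}\ge C\epsilon^{-4}\ln^{10}(n/\delta)$ for a large absolute constant $C$.

### 2.1 Stability Analysis

Fix a center $c\in\mathcal W$, a regularization parameter $\lambda>0$ and a threshold $\tau\in[24\kappa G,\,4\Delta G]$. Put
$$T=\Lambda\tau,\qquad A=\frac{\kappa^2\Lambda T}{\lambda m_0},\qquad a=\frac A{6k},\qquad\mathcal B=\{w:\|w-c\|\le G/\lambda\}.$$
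We move the constraint and the regularizer into each loss:
$$F_e=f_e+\psi,\qquad\psi(x)=G\operatorname{dist}(x,\mathcal W)+\min_y\Big\{\frac\lambda2\|y-c\|^2+3G\|x-y\|\Big\}.$$
Each $F_e$ is convex and $5G$-Lipschitz. It is $\lambda$-strongly convex on the ball of radius $3G/\lambda$ about $c$. For a cap $M\in\{2,10k\}$, the *offset problem* is
$$\min_{w\in\mathcal B,\ u_1,\dots,u_n\in\mathbb R^d}\ \sum_{e=ij}F_e(w+u_i+u_j)+\sum_{i=1}^n\phi_M(u_i),\tag{5}$$
where
$$\phi_M(u)=\tau\int_0^{\|u\|}\Big[2+\ln\big(1+n\min\{t/a,M\}\big)\Big]dt.$$
This problem is convex and coercive. If it has several minimizers, we take the one of least norm.

---

**Algorithm 1** Risk Minimization with Offsets

**Input:** dataset $S$ and parameters $c,\lambda,\tau$.

1. Let $(w,u)$ solve (5) on $S$ with $M=2$. Set $q_i=\min\{\|u_i\|/a,1\}$ and $Q=\sum_iq_i$.
2. Draw independent $\zeta_i$, uniform on $(0,1)$, and set $X=\{i:\zeta_i\le q_i\}$.
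3. Let $(\hat w,\hat u)$ solve (5) on $S-X$ with $M=10k$.

**Output:** the score $Q$ and the estimate $\hat w$.

---

Let $\nu(S)$ be the largest number of edges in a subgraph of $S$ with maximum degree at most $\Delta$. Deleting the edges at one node decreases $\nu$ by at most $\Delta$.

**Theorem 1.** *Assume (4). Let $S,S'$ be neighbors with $\max\{\nu(S),\nu(S')\}\ge m_0$. Run Algorithm 1 on both with the same parameters and the same $\zeta$, and mark the outputs for $S'$ with primes. If $\min\{Q,Q'\}\le4k$, then $|Q-Q'|\le2$. If $\min\{Q,Q'\}\le3k$, then with probability at least $1-3\delta_0$,*
$$\|\hat w-\hat w'\|\le\frac{25s_0T}{\lambda m_0}=\tilde{\mathcal O}\Big(\frac{\tau}{\lambda m}\Big).$$

The proof is in Section 3.1. Ordinary regularized risk minimization has worst-case sensitivity of order $G\Delta/(\lambda m)$. Theorem 1 replaces $G\Delta$ by $\tau$, which can be as small as $24G\sqrt\Delta$, under conditions that can be tested privately.

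The optimality condition for $u_i$ forces the gradients at node $i$ to have a sum of norm at most $T$, so no concentration at a data-dependent point is needed. Changing one person still perturbs the condition of every other person. The logarithm in $\phi_M$ makes each offset respond in proportion to its current size. The total response is then controlled by $Q$ and does not grow with the number of people.

### 2.2 Differentially Private Pairwise Learning

Let $\mathcal T=\{24\kappa G\cdot2^t:t=0,1,\dots\}\cap(0,4\Delta G]$. In Algorithm 2, each $Z$ is a fresh variable with density proportional to $e^{-\epsilon_0|x|/2}$ on $[-k,k]$.

---

**Algorithm 2** Private Pairwise Learning with Offsets

**Input:** dataset $S$, public parameters, and a point $w_0\in\mathcal W$.

Assign the nodes independently and uniformly to $J$ groups. Let $S_j$ keep the edges inside group $j$.

**For** $j=1,\dots,J$:

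1. Set $c=w_{j-1}$ and $\lambda=\lambda_j=2^jG/(nD)$.
2. For each $\tau\in\mathcal T$, run Algorithm 1 on $S_j$ with fresh randomness to get $(Q_\tau,\hat w_\tau)$. Accept $\tau$ if $\min\{Q_\tau,4k\}+Z\le2k$.
3. If $\nu(S_j)/\Delta+Z<m_0/\Delta+k$, or if no $\tau$ is accepted, set $w_j=c$.
4. Otherwise take the smallest accepted $\tau$ and set
$$w_j=\Pi_{\mathcal W}\big(\hat w_\tau+\mathcal N(0,\varsigma^2I_d)\big),\qquad\varsigma=\frac{50s_0\Lambda\tau\sqrt{\ln(1/\delta_0)}}{\lambda m_0\epsilon_0}.$$

**Output:** $w_{\rm priv}=w_J$.

---

**Theorem 2.** *Under (4), Algorithm 2 is $(\epsilon,\delta)$-DP.*

Theorem 2 is proved in Section 3.2, and Appendix A.5 gives a polynomial-time implementation.

Call $w\in\mathcal W$ *$\alpha$-stationary* if $\partial R(w)+N_{\mathcal W}(w)$ contains a vector of norm at most $\alpha$. By convexity, such a point has excess risk at most $\alpha D$. The next theorem is our main result.

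**Theorem 3.** *There is an absolute constant $C$ such that the following holds with $\Gamma=C\ln^C(en/\delta)$. Suppose the graph has maximum degree at most $\Delta$ and between $m$ and $2m$ edges, where $\min\{\Delta,m/\Delta\}\ge\Gamma\epsilon^{-4}$. Suppose also that either*

*(a) $m\le\Delta^2$, as for the complete graph, or*

*(b) $\ell$ depends on the data only through $\xi$.*

*Let $\sigma\ge0$ and $\alpha=\Gamma\mathcal E(\sigma)$, and assume that $h$ is $\sigma$-Lipschitz near every $\alpha$-stationary point. Then, with probability at least $1-1/n$, the output $w_{\rm priv}$ is within distance $\alpha D/(Gn^3)$ of an $\alpha$-stationary point. In particular,*
$$\mathbb E\,\epsilon_{\rm risk}(w_{\rm priv})\le3\Gamma D\,\mathcal E(\sigma).$$

The proof is in Appendix A.2. Since Algorithm 2 does not use $\sigma$, the bound holds for every admissible value. For standard pairwise learning with $\sigma\le G/\sqrt n$, it becomes
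$$\tilde{\mathcal O}\Big(DG\Big(\frac1n+\frac{\sqrt d}{n^{3/2}\epsilon}\Big)\Big).$$
This is non-trivial for $d$ up to nearly $n^3\epsilon^2$, whereas (1) is trivial beyond $d=n^2\epsilon^2$. Every term of (3) is necessary.

**Theorem 4.** *Let the graph be $\Delta$-regular with $m=n\Delta/2$ edges, let $\mathcal W$ be a ball of diameter $D$, and let $0\le\sigma\le G$ and $\delta\le\epsilon/\sqrt d$. There are a convex $G$-Lipschitz loss and a family of distributions, each with $h$ everywhere $\sigma$-Lipschitz, on which every $(\epsilon,\delta)$-DP algorithm has worst-case expected excess risk*
$$\Omega\big(D\min\{G,\mathcal E(\sigma)\}\big).$$
*This holds even if the algorithm knows $\ell$ and sees the raw records. For the complete graph, the loss can be chosen to use only node records. For $\sigma=0$, it can instead be chosen to use only edge records.*

The proof is in Appendix A.3. When the algorithm sees raw records, neighbors differ in one $z_i$ and the incident $\xi_{ij}$. Taking $\Delta=1$ shows that observing only disjoint pairs cannot beat (1), even when $\sigma=0$.

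## 3 Main Proofs for Theorems 1 and 2

Write $x_e=w+u_i+u_j$ for $e=ij$. A minimizer of (5) has subgradients $g_e\in\partial F_e(x_e)$ whose node sums $r_i=\sum_{e\ni i}g_e$ satisfy
$$-\sum_eg_e\in N_{\mathcal B}(w),\qquad-r_i\in\partial\phi_M(u_i)\quad\text{for all }i.\tag{6}$$
In particular, $\|r_i\|\le T$. We put $L=6G$, so that $\|g_e\|\le L$ and $\tau\ge4\kappa L$.

### 3.1 Proof of Theorem 1

The first lemma is the property for which the penalty was designed.

**Lemma 1.** *Let $v\in\partial\phi_M(u)$, $v'\in\partial\phi_M(u')$ and $t=\min\{\|u\|,\|u'\|\}\le Ma/2$. For $0<\theta\le1/4$,*
$$\|u-u'\|\le\frac{\langle v-v',u-u'\rangle}{\theta\tau}+2\theta\Big(t+\frac an\Big).$$

*Proof.* Assume $t=\|u\|\le t'=\|u'\|$. Put $p=a/n+t$ and $p'=a/n+\min\{t',Ma\}$. The radial slopes $\varphi,\varphi'$ of $\phi_M$ at $t,t'$ are at least $2\tau$, and $\varphi'-\varphi=\tau\ln(p'/p)$. If $t>0$, let $y=\|u/t-u'/t'\|$. Then
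$$\langle v-v',u-u'\rangle=(\varphi'-\varphi)(t'-t)+\tfrac12(\varphi t'+\varphi't)y^2\ge\tau(t'-t)\ln(p'/p)+2\tau ty^2.$$
If $t=0$, the same lower bound holds with $y=0$, because $\|v\|\le2\tau$.

We have $\|u-u'\|\le(t'-t)+ty$ and $ty\le2ty^2/\theta+\theta t/8$. It remains to bound $t'-t$. If $\ln(p'/p)\ge\theta$, then $t'-t\le(t'-t)\ln(p'/p)/\theta$. Otherwise $p'-p\le1.2\,\theta p<Ma/2$. This forces $t'<Ma$, and so $t'-t=p'-p\le1.2\,\theta p$. Adding these bounds proves the lemma. □

The offsets could cancel a movement of $w$. The next lemma shows that they must move a long way to do so.

**Lemma 2.** *Let $E_0$ be a set of edges with endpoints in $V_0\subseteq[n]$ and $\nu(E_0)\ge m_0-\kappa\Delta$. Let $w,w'\in\mathcal B$ and $\sum_{i\in V_0}\min\{\|u_i\|,\|u_i'\|\}\le A$. For $g_e\in\partial F_e(x_e)$ and $g'_e\in\partial F_e(x'_e)$, put*
$$U=\sum_{i\in V_0}\|u_i-u_i'\|,\qquad\mathcal M=\sum_{e\in E_0}\langle g_e-g_e',x_e-x_e'\rangle.$$
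*Then $\mathcal M\ge0$, and at least one of the following holds:*
$$\|w-w'\|\le16U/\kappa^2,\qquad\mathcal M\ge\lambda m_0\|w-w'\|^2/8.$$

*Proof.* Every term of $\mathcal M$ is nonnegative by convexity. Suppose the first alternative fails. Then at most $\kappa^2/4$ nodes of $V_0$ have $\|u_i-u_i'\|>\|w-w'\|/4$. The number with $\min\{\|u_i\|,\|u_i'\|\}>G/(2\lambda)$ is at most
$$2\lambda A/G\le8\Lambda^2\kappa^2\Delta/m_0\le8\Lambda^2\le\kappa.$$
At least $m_0-(2\kappa+\kappa^2/4)\Delta\ge m_0/2$ edges of $E_0$ avoid both kinds of node.

On such an edge, $\|x_e-x_e'\|\ge\|w-w'\|/2$. Since $\|w-w'\|\le2G/\lambda$, its four offsets have norm at most $G/\lambda$. Hence $x_e$ and $x'_e$ lie within $3G/\lambda$ of $c$. By strong convexity, the edge contributes at least $\lambda\|w-w'\|^2/4$ to $\mathcal M$. □

**Lemma 3.** *Let $(w,u)$ and $(w',u')$ solve (5) on datasets $S^1$ and $S^2$, possibly with different caps. Suppose $S^1-I=S^2-I$, where $|I|\le s$, $1\le s\le8k$ and $\nu(S^1-I)\ge m_0-\kappa\Delta$. Suppose there is one $M\in\{2,10k\}$ such that, for all $i\notin I$,*
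$$-r_i\in\partial\phi_M(u_i),\qquad-r_i'\in\partial\phi_M(u_i'),\qquad t_i:=\min\{\|u_i\|,\|u_i'\|\}\le Ma/2.$$
*If $\sum_{i\notin I}t_i\le5ka$, then*
$$\|w-w'\|\le\frac{25sT}{\lambda m_0},\qquad\sum_{i\notin I}\|u_i-u_i'\|\le a.$$

*Proof.* Let $E_0$ be the edge set of $S^1-I$, let $V_0=[n]\setminus I$, and use the notation of Lemma 2. Expanding $x_e-x_e'$ gives
$$\mathcal M=\Big\langle\sum_{e\in E_0}(g_e-g_e'),w-w'\Big\rangle+\sum_{i\notin I}\Big\langle\sum_{e\in E_0,\,e\ni i}(g_e-g_e'),u_i-u_i'\Big\rangle.$$
The sum of $g_e$ over the edges meeting $I$ equals $\sum_{i\in I}r_i-\sum_{e\subseteq I}g_e$. Its norm is at most $sT+s^2L/2\le3sT/2$, and the same holds for $g'$. By the first condition in (6), the first term of $\mathcal M$ is therefore at most $3sT\|w-w'\|$.

Put $\theta=s/\kappa\le1/4$. In each dataset, a node outside $I$ has at most $s$ edges into $I$. Its inner sum above thus differs from $r_i-r'_i$ by at most $2sL\le\theta\tau/2$. Lemma 1 gives
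$$\langle r_i-r_i',u_i-u_i'\rangle\le-\theta\tau\|u_i-u_i'\|+2\theta^2\tau(t_i+a/n).$$
Since $\sum_{i\notin I}(t_i+a/n)\le A$, we obtain
$$\mathcal M+\tfrac12\theta\tau U\le3sT\|w-w'\|+2\theta^2\tau A.\tag{7}$$
Let $\omega=sT/(\lambda m_0)$, $y=\|w-w'\|/\omega$ and $x=U/(\theta A)$. Then $\theta A=\kappa\Lambda\omega$ and $\theta^2\tau A=sT\omega=\lambda m_0\omega^2$, so (7) reads
$$\frac{\mathcal M}{\lambda m_0\omega^2}+\frac x2\le3y+2.$$
Under the first alternative of Lemma 2, $y\le16\Lambda x/\kappa\le x/12$, which gives $x\le8$ and $y\le1$. Under the second, $y^2/8+x/2\le3y+2$, which gives $y\le25$ and $x\le40$. In both cases $U\le40\theta A\le1920k^2a/\kappa\le a$. □

**Lemma 4.** *In Algorithm 1, suppose $\nu(S)\ge m_0-\Delta$, $Q\le4k$ and $|X|\le8k$. Then $\sum_i\|\hat u_i\|\le5ka$.*

*Proof.* For $i\notin X$ we have $q_i<1$. Hence $\|u_i\|=aq_i<a$ and $\partial\phi_2(u_i)=\partial\phi_{10k}(u_i)$. Apply Lemma 3 to $S$ and $S-X$, with $I=X$, $s=8k$ and $M=10k$. It gives $\sum_{i\notin X}\|\hat u_i\|\le4ka+a$. The nodes of $X$ are isolated in $S-X$, so their offsets vanish. □

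*Proof of Theorem 1.* Let $S,S'$ differ at node $i_0$, and suppose $\min\{Q,Q'\}\le4k$. Set
$$I=\{i_0\}\cup\{i:q_i=q_i'=1\}.$$
Then $|I|\le4k+1$. For $i\notin I$, we have $t_i=a\min\{q_i,q_i'\}<a$, and these $t_i$ sum to at most $4ka$. Lemma 3 with $M=2$ gives $\sum_{i\notin I}|q_i-q_i'|\le1$. Therefore $\sum_i|q_i-q_i'|\le2$, which proves the first claim.

If $\min\{Q,Q'\}\le3k$, both scores are at most $4k$. By the Chernoff bound, each of $|X|$ and $|X'|$ exceeds $8k$ with probability at most $e^{-4k/3}\le\delta_0$. Moreover, $|X\triangle X'|$ is a sum of independent indicators with mean at most $2$, so
$$\mathbb P\big[|X\triangle X'|\ge s_0\big]\le(2e/s_0)^{s_0}\le e^{-s_0}\le\delta_0.$$
Outside these three events, Lemma 4 bounds the total offset in step 3 by $5ka$. Apply Lemma 3 to $S-X$ and $S'-X'$, with $I=\{i_0\}\cup(X\triangle X')$, $s=s_0$ and $M=10k$. Its condition on $\nu$ holds because at most $16k+1\le\kappa$ nodes have been deleted. This proves the second claim. □

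### 3.2 Proof of Theorem 2

Condition on the assignment to groups. Neighboring datasets differ in only one $S_j$. The earlier phases then have the same law, and the later phases are post-processing. It suffices to treat one phase with a fixed center and neighboring inputs $S,S'$.

If $\nu(S)$ and $\nu(S')$ are both below $m_0$, both runs return $c$. Assume otherwise. By Theorem 1, each statistic $\min\{Q_\tau,4k\}$ changes by at most $2$, and $\nu/\Delta$ changes by at most $1$. A shift by at most $2$ changes the density of $Z$ by a factor of at most $e^{\epsilon_0}$ on the common support. The mass outside the common support is at most
$$\frac{e^{\epsilon_0}-1}{2(e^{\epsilon_0k/2}-1)}\le\delta_0.$$
Each test is therefore $(\epsilon_0,\delta_0)$-indistinguishable between the two runs.

Now generate a noisy candidate $Y_\tau=\hat w_\tau+\mathcal N(0,\varsigma^2I_d)$ for every $\tau$. If $\min\{Q_\tau,Q_\tau'\}>3k$, neither run can accept $\tau$, and we replace both candidates by a constant. Otherwise, couple the runs through $\zeta$. With probability at least $1-3\delta_0$, the two means are within the distance given by Theorem 1. On that event the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1) gives $(\epsilon_0,\delta_0)$-indistinguishability. Averaging over $\zeta$ yields
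$$\mathbb P[Y_\tau\in O]\le e^{\epsilon_0}\,\mathbb P[Y'_\tau\in O]+4\delta_0,$$
and the same holds with the runs exchanged.

There are at most $J$ tests and $J$ candidates. They are independent given the input, and $w_j$ is a function of them. Basic composition gives $(2J\epsilon_0,5J\delta_0)=(\epsilon,\delta)$. □

## 4 Applications

To apply Theorem 3 one only has to bound $\sigma$. For some problems, such as AUC maximization without further assumptions, $\sigma$ can be of order $G$ and we recover (1). We give three settings in which the rate improves. Throughout, $\min\{\Delta,m/\Delta\}\ge\Gamma\epsilon^{-4}$.

**Node-Private Convex Optimization.** In the model of Aden-Ali et al. (2026), each edge carries an i.i.d. record, such as a message between two people. Here $h=0$, and case (b) of Theorem 3 applies.

**Corollary 1.** *For i.i.d. edge records on a graph with $m$ edges and maximum degree at most $\Delta$,*
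$$\mathbb E\,\epsilon_{\rm risk}(w_{\rm priv})=\tilde{\mathcal O}\Big(DG\Big(\frac1{\sqrt m}+\frac{\sqrt{d\Delta}}{m\epsilon}\Big)\Big).$$

The previous bound has $\Delta\sqrt d$ in place of $\sqrt{d\Delta}$, although it does not need (4). By Theorem 4, Corollary 1 is optimal up to logarithms on every regular graph to which it applies, whenever its bound is below $DG$.

**Similarity Learning.** Let $z=(x,y)$, where $x\in\mathbb R^p$ and $\|x\|\le1$. The parameter is a symmetric $p\times p$ matrix with the Frobenius norm, and all pairs are used. Bilinear similarity learning (see Cao et al., 2016) uses the hinge loss
$$\ell(w,z,z')=\big(1-s(y,y')\,x^\top wx'\big)_+,$$
where $s(y,y')$ is $1$ for equal labels and $-1$ otherwise. Let $\chi$ be the largest eigenvalue of $\mathbb E[xx^\top]$.

**Corollary 2.** *For every distribution of $(x,y)$,*
$$\mathbb E\,\epsilon_{\rm risk}(w_{\rm priv})=\tilde{\mathcal O}\Big(D\Big(\sqrt\chi+\frac1{\sqrt n}\Big)\Big(\frac1{\sqrt n}+\frac p{n\epsilon}\Big)\Big).$$

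For nearly isotropic features, $\chi=\mathcal O(1/p)$. The gain over (1) is then $\sqrt{\min\{p,n\}}$, with no assumption on the labels.

**Metric Learning from Noisy Distances.** Let $B_{ij}=(x_i-x_j)(x_i-x_j)^\top$, with $\|B_{ij}\|\le1$. For every pair we observe $y_{ij}=\langle w_*,B_{ij}\rangle+\xi_{ij}$, where $w_*\in\mathcal W$, and we use the loss $f_{ij}(w)=|y_{ij}-\langle w,B_{ij}\rangle|$. Assume that $\xi$ has median zero and a density that is at most $c_2$ everywhere and at least $c_1>0$ on $[-D,D]$. Assume also that $\mathbb E\langle v,B_{12}\rangle^2\ge\mu\|v\|^2$ for all symmetric $v$.

**Corollary 3.** *If $1/\sqrt n+p/(n\epsilon)<c_1\mu/(10\Gamma c_2)$, then with probability at least $1-1/n$,*
$$\|w_{\rm priv}-w_*\|=\tilde{\mathcal O}\Big(\frac1{c_1\mu}\Big(\frac1n+\frac p{n^{3/2}\epsilon}\Big)\Big).$$

This uses the local form of Theorem 3, since the projection need only be small near $w_*$. Corollaries 2 and 3 are proved in Appendix A.4.

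## 5 Conclusions

We determined, up to logarithms, the minimax rate of private convex pairwise learning in terms of the first Hoeffding projection. When the projection is small, using all pairs reduces both the sampling error and the cost of privacy, and smoothness is not needed for either gain. The same method gives the optimal dependence on the degree in node-private convex optimization.

Three limitations remain. Our upper bound requires $\min\{\Delta,m/\Delta\}\ge\tilde\Omega(\epsilon^{-4})$, and we do not determine the rate for smaller $\epsilon$. On graphs with $m\gg\Delta^2$, it covers edge records but not general node records. Finally, the logarithmic factors and the polynomial running time are large. It would be useful to reach (2) with a method as cheap as SGD.

## A Supplementary

### A.1 Supporting Lemmas

We use two known concentration results. First, martingale differences $Y_l$ in a Hilbert space satisfy, for $p\ge2$,
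$$\Big\|\sum_lY_l\Big\|_{L^p}\le p\Big(\sum_l\|Y_l\|_{L^p}^2\Big)^{1/2}.\tag{A.1}$$
This follows from the square function inequality of Burkholder (1988) and Minkowski's inequality.

Second, take finitely many vectors of norm at most $K$ that sum to zero, and let $\beta<1/e$. The sum of $t$ of them, drawn uniformly without replacement, has norm at most
$$5K\sqrt{t\ln(1/\beta)}\tag{A.2}$$
with probability at least $1-\beta$ (Ghazi et al., 2023, Section 3.2).

A *certificate of size $b$ at $w^\circ\in\mathcal B$* is a choice of $g_e^\circ\in\partial F_e(w^\circ)$ such that
$$\max_i\Big\|\sum_{e\ni i}g_e^\circ\Big\|\le b,\qquad\Big\|\sum_eg_e^\circ\Big\|\le\kappa b.$$
Certificates are used only in the analysis.

**Lemma A.1.** *Suppose $\nu(S)\ge m_0$ and $S$ has a certificate of size $b\ge24\kappa G$ at $w^\circ$. Then Algorithm 1 satisfies the following.*

*(i) If $\tau\ge b$, then $Q\le k$.*

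*(ii) If $\tau\le2b$, $Q\le4k$ and $|X|\le8k$, then $\|\hat w-w^\circ\|\le8\Lambda\kappa b/(\lambda m_0)$.*

*Proof.* (i) Apply Lemma 2 to $(w,u)$ and $(w^\circ,0)$, so that $U=\sum_i\|u_i\|$. By (6), we have $\langle\sum_eg_e,w-w^\circ\rangle\le0$ and $\langle r_i,u_i\rangle\le-2\tau\|u_i\|$. Expanding $\mathcal M$ and using $b\le\tau$ gives
$$\mathcal M+\tau U\le\kappa\tau\|w-w^\circ\|.$$
The first alternative of Lemma 2 gives $U\le16U/\kappa$, so $U=0$. Under the second, maximizing over $\|w-w^\circ\|$ gives
$$U\le\frac{2\kappa^2\tau}{\lambda m_0}=\frac{12ka}{\Lambda^2}\le ka.$$
In both cases $Q\le U/a\le k$.

(ii) Restrict the certificate to $S-X$. Its node sums have norm at most $b+8kL\le2b$. Its total has norm at most $\kappa b+8kb+32k^2L\le2\kappa b$. Put $\omega=\Lambda\kappa b/(\lambda m_0)$, and apply Lemma 2 on $S-X$ to $(\hat w,\hat u)$ and $(w^\circ,0)$. Lemma 4 gives $U\le A\le2\kappa\Lambda\omega$, and (6) gives
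$$\mathcal M\le2\kappa b\|\hat w-w^\circ\|+2bU.$$
Let $y=\|\hat w-w^\circ\|/\omega$. The first alternative gives $y\le32\Lambda/\kappa\le1$. The second gives $y^2/8\le2y/\Lambda+4$, so $y\le8$. □

**Lemma A.2.** *Let $f$ be convex and $G$-Lipschitz, and let $x$ minimize $f+\frac\lambda2\|\cdot-c\|^2$ over $\mathcal W$. Then $x\in\mathcal B$, and some $s\in\partial f(x)$ satisfies $-s\in\partial\psi(x)$.*

*Proof.* Optimality gives $s+v+\lambda(x-c)=0$, with $s\in\partial f(x)$ and $v\in N_{\mathcal W}(x)$. Since $c\in\mathcal W$, we have $\langle v,x-c\rangle\ge0$. Hence $\|v\|^2+\lambda^2\|x-c\|^2\le\|s\|^2\le G^2$. Thus $x\in\mathcal B$, and $v$ is a subgradient of $G\operatorname{dist}(\cdot,\mathcal W)$ at $x$. The other term of $\psi$ has gradient $\lambda(x-c)$ there. □

**Lemma A.3.** *Suppose $h$ is $\sigma$-Lipschitz near $w$, and let $s\in\partial R(w)$. There is a measurable $\gamma(z,z',\xi)$, symmetric in $z,z'$, such that $\mathbb E\gamma=s$ and, almost surely,*
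$$\gamma\in\partial\ell(w,z,z',\xi),\qquad\|\mathbb E[\gamma\mid z]-s\|\le\sigma.$$

*Proof.* The set of $s$ admitting such a $\gamma$ is convex. Also, $\partial R(w)$ is the convex hull of the limits of $\nabla R(w_t)$ along differentiability points $w_t\to w$ (Rockafellar, 1970, Theorem 25.6). So we may assume $s$ is such a limit.

At $w_t$, the one-sided derivatives of $\ell$ in two opposite coordinate directions have a nonnegative sum with mean zero. Hence $\ell$ is almost surely differentiable at $w_t$. Its gradient $\gamma_t$ is symmetric and has mean $\nabla R(w_t)$. For large $t$,
$$\|\mathbb E[\gamma_t\mid z]-\mathbb E\gamma_t\|=\|\nabla h(w_t,z)\|\le\sigma.$$
Moreover, $\ell(x)\ge\ell(w)+\langle\gamma_t,x-w\rangle-2G\|w_t-w\|$ for all $x$. These constraints define closed convex subsets of $L^2$, and $\|\gamma_t\|\le G$. Any weak limit point of $(\gamma_t)$ therefore has the required properties. □

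### A.2 Proof of Theorem 3

For large $C$, the hypothesis implies (4). Each exceptional event below has probability at most $n^{-4}$. There are at most $3n$ of them per phase, so their total probability is at most $1/n$.

**Step 1: each group has enough edges.** Let $m_j$ be the number of edges of $S_j$. Its mean is at least $4m_0$. Reassigning node $i$ changes it by at most $\deg(i)$, and $\sum_i\deg(i)^2\le4m\Delta$. McDiarmid's inequality gives
$$\mathbb P[m_j<2m_0]\le\exp\big(-m_0/(2J^2\Delta)\big)\le n^{-4}.$$
Condition on an assignment for which every $m_j\ge2m_0$. Then $\nu(S_j)=m_j\ge m_0+2k\Delta$, so the test on $\nu(S_j)$ always passes.

**Step 2: certificates.** Fix phase $j$ and condition on the earlier phases, which are independent of the records in $S_j$. Let $w_j^*$ minimize $R+\frac{\lambda_j}2\|\cdot-w_{j-1}\|^2$ over $\mathcal W$. Assume for now that $h$ is $\sigma$-Lipschitz near $w_j^*$; Step 4 verifies this.

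Take $s$ from Lemma A.2 and $\gamma$ from Lemma A.3. For an edge $il$, put $g^*_{il}=\gamma(z_i,z_l,\xi_{il})-s$. Then $g_{il}^*\in\partial F_{il}(w_j^*)$ has mean zero and norm at most $2G$. The vectors $h_i=\mathbb E[g_{il}^*\mid z_i]$ are independent and centered, with $\|h_i\|\le\min\{\sigma,2G\}$. Given $z_i$, the terms at node $i$ are independent. So (A.1) gives
$$\Big\|\sum_{e\ni i}g_e^*\Big\|_{L^p}\le\Delta\sigma+2pG\sqrt\Delta.\tag{A.3}$$
Taking edges and degrees in $S_j$, write
$$\sum_eg_e^*=\sum_i\deg(i)\,h_i+\sum_iY_i,\qquad Y_i=\sum_{l<i:\ il\text{ an edge}}(g_{il}^*-h_i-h_l).$$
The $Y_i$ are martingale differences when the nodes, and the edges among them, are revealed in order. Given $z_i$, the summands of $Y_i$ are independent, centered and bounded by $6G$. Applying (A.1) within each $Y_i$ and then across $i$ yields
$$\Big\|\sum_eg_e^*\Big\|_{L^p}\le2p\sigma\sqrt{m\Delta}+6p^2G\sqrt{2m}.\tag{A.4}$$
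Take $p=4\ln n$. By Markov's inequality, each sum in (A.3) and (A.4) exceeds $e$ times its bound with probability at most $n^{-4}$.

In case (a), $\kappa=\sqrt{m/\Delta}/(2J)$. Hence $g^*$ is a certificate at $w^\circ=w_j^*$ of size
$$b=\tilde{\mathcal O}(\Delta\sigma+G\sqrt\Delta).\tag{A.5}$$

We also need an empirical certificate. Let $\bar w$ minimize $m_j^{-1}\sum_ef_e+\frac{\lambda_j}2\|\cdot-w_{j-1}\|^2$ over $\mathcal W$. By Lemma A.2, there are $\gamma_e\in\partial f_e(\bar w)$ whose average $\bar\gamma$ satisfies $-\bar\gamma\in\partial\psi(\bar w)$. Choose the unique such tuple of least norm, and put $\bar g_e=\gamma_e-\bar\gamma$. These vectors lie in $\partial F_e(\bar w)$, have norm at most $2G$ and sum to zero. They always form a certificate of size $2\Delta G$.

In case (b), the $f_e$ are i.i.d. and our choice commutes with permutations of the edges. The $\bar g_e$ are therefore exchangeable. By (A.2) with $\beta=n^{-4}$, they form a certificate at $w^\circ=\bar w$ of size $\tilde{\mathcal O}(G\sqrt\Delta)$. Strong convexity on $\mathcal B$ and (A.4) with $\sigma=0$ give
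$$\|\bar w-w_j^*\|\le\frac{\|\sum_eg_e^*\|}{\lambda_jm_j}=\tilde{\mathcal O}\Big(\frac G{\lambda_j\sqrt m}\Big).$$

In both cases we have a certificate of size (A.5) at a point $w^\circ\in\mathcal W$ within $\tilde{\mathcal O}(G/(\lambda_j\sqrt m))$ of $w_j^*$. Since $\kappa\le\sqrt\Delta$, we may take $b\ge24\kappa G$.

**Step 3: one phase.** By Lemma A.1(i), every threshold $\tau\ge b$ is accepted. The largest threshold is at least $2\Delta G$, so it is accepted because of the empirical certificate. Thus the smallest accepted threshold exists and is at most $2b$.

Acceptance implies $Q_\tau\le3k$. For each threshold with this property, $|X|>8k$ has probability at most $e^{-4k/3}\le n^{-4}$. The Gaussian noise has norm at most $\varsigma(\sqrt d+\sqrt{8\ln n})$ except with probability $n^{-4}$. Lemma A.1(ii) and the non-expansiveness of $\Pi_{\mathcal W}$ now give
$$\lambda_j\|w_j-w_j^*\|=\tilde{\mathcal O}\Big(\frac bm\Big(\kappa+\frac{\sqrt d}\epsilon\Big)+\frac G{\sqrt m}\Big)=\tilde{\mathcal O}(\mathcal E(\sigma)),$$
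where we used $\kappa\le\sqrt{m/\Delta}$. For large $C$, this is at most $\alpha_0:=\alpha/(2J)$. Also $\alpha_0\ge\mathcal E(\sigma)\ge G/n$.

**Step 4: localization.** The vector $y_j=\lambda_j(w_{j-1}-w_j^*)$ belongs to $\partial R(w_j^*)+N_{\mathcal W}(w_j^*)$. We show by induction that $\|y_j\|\le2j\alpha_0$.

First, $\|y_1\|\le\lambda_1D=2G/n\le2\alpha_0$. Suppose phase $j-1$ has succeeded. Then $e_j=\lambda_j(w_{j-1}-w_{j-1}^*)$ has norm at most $2\alpha_0$. Since $\lambda_j(w_j^*-w_{j-1}^*)=e_j-y_j$, monotonicity of $\partial R+N_{\mathcal W}$ gives
$$\langle y_j-y_{j-1},\,y_j-e_j\rangle\le0.$$
So $y_j$ lies in the ball having the segment from $y_{j-1}$ to $e_j$ as a diameter, and $\|y_j\|\le\|y_{j-1}\|+\|e_j\|\le2j\alpha_0$.

Consequently $w_j^*$ is $\alpha$-stationary whenever the earlier phases succeed. This justifies the assumption in Step 2. Finally,
$$\|w_J-w_J^*\|\le\alpha_0/\lambda_J\le\alpha D/(Gn^3).$$
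The excess risk is thus at most $2\alpha D$ on success. Failure adds at most $GD/n\le\alpha D$ to its expectation. □

### A.3 Proof of Theorem 4

The next lemma combines the van Trees identity (Gill and Levit, 1995) with the fingerprinting argument of Kamath et al. (2019) and Cai et al. (2023). Let $V\in\mathbb R^d$ be such that $\sqrt d\,V$ has independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $V$ is symmetric and $\|V\|\le1$. Its Fisher information matrix for location is $\pi^2d\,I_d$.

**Lemma A.4.** *Let $V_0,\dots,V_N$ be independent copies of $V$. Put $\vartheta=\beta V_0$ and $Y_l=\vartheta+\rho V_l$, and partition $Y_1,\dots,Y_N$ into $n$ blocks. Let $\hat\vartheta$ have norm at most $\beta$ and be $(\epsilon,\delta)$-DP under replacement of a block, where $\delta\le\epsilon/\sqrt d$. If*
$$0<\beta\le\frac\rho{60}\max\Big\{\frac1{\sqrt N},\frac{\sqrt d}{\epsilon\sqrt{nN}}\Big\},\tag{A.6}$$
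*then $\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\beta^2/(4\pi^2)$.*

*Proof.* Let $\Xi_0$ be the gradient in $\vartheta$ of the log prior density. Let $\Xi_i$ be that of the log-likelihood of block $i$, and let $N_i$ be the size of this block. Integration by parts in $\vartheta$ gives
$$d=\mathbb E\langle\hat\vartheta-\vartheta,\Xi_0\rangle+\Sigma,\qquad\Sigma=\sum_{i=1}^n\mathbb E\langle\hat\vartheta-\vartheta,\Xi_i\rangle.$$
Given $\vartheta$, the block scores are independent and centered. Since $\|\hat\vartheta-\vartheta\|\le2\beta$, the Cauchy–Schwarz inequality gives $\Sigma\le2\pi\beta d\sqrt N/\rho$.

For a second bound, let $\hat\vartheta^{(i)}$ be the output when block $i$ is resampled. Put $P_i=\langle\hat\vartheta-\vartheta,\Xi_i\rangle$ and $P_i'=\langle\hat\vartheta^{(i)}-\vartheta,\Xi_i\rangle$. Conditional independence gives $\mathbb EP_i'=0$ and $\mathbb E|P_i'|\le2\pi\beta\sqrt{dN_i}/\rho$. Both variables are bounded by $2\beta\|\Xi_i\|$. Condition on $\vartheta$ and both datasets, and apply privacy to the positive and negative parts. This yields
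$$\mathbb EP_i\le2\epsilon\,\mathbb E|P_i'|+4\delta\beta\,\mathbb E\|\Xi_i\|\le8\pi\epsilon\beta\sqrt{dN_i}/\rho.$$
Hence $\Sigma\le8\pi\epsilon\beta\sqrt{dnN}/\rho$.

By (A.6), one of the two bounds gives $\Sigma\le d/2$. Therefore
$$d/2\le\mathbb E\langle\hat\vartheta-\vartheta,\Xi_0\rangle\le\frac{\pi d}\beta\big(\mathbb E\|\hat\vartheta-\vartheta\|^2\big)^{1/2}.\qquad\square$$

*Proof of Theorem 4.* Center $\mathcal W$ at the origin. In each construction below, $\rho\le G/3$, and $\beta$ is the largest number at most $G/3$ satisfying (A.6). Let $\Psi$ be a convex $\beta$-Lipschitz extension of $\beta\|w\|^2/D$ from $\mathcal W$ to $\mathbb R^d$. We use losses
$$f_e(w)=\Psi(w)-\langle w,X_e\rangle,\qquad\mathbb E[X_e\mid\vartheta]=\vartheta,\qquad\|X_e\|\le2G/3.$$
They are convex and $G$-Lipschitz. For $w\in\mathcal W$ and $\hat\vartheta=2\beta w/D$,
$$\epsilon_{\rm risk}(w)=\frac D{4\beta}\|\hat\vartheta-\vartheta\|^2.$$
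Whenever Lemma A.4 applies, the expected excess risk is thus at least $D\beta/(16\pi^2)$.

*Node records.* If $\sigma\ge G/\sqrt\Delta$, take $N=n$, $\rho=\sigma/3$, $z_i=Y_i$ and $X_{ij}=(z_i+z_j)/2$. The projection $h(w,z)=-\langle w,z-\vartheta\rangle/2$ is $\sigma$-Lipschitz.

*Edge records.* If $\sigma<G/\sqrt\Delta$, take $N=m$, $\rho=G/3$ and $X_e=\xi_e=Y_e$. Assign each edge to the block of one of its endpoints. Here $h=0$.

Since $m=n\Delta/2$, both constructions have $\beta=\Omega(\min\{G,\mathcal E(\sigma)\})$.

*Removing edge records on the complete graph.* We encode the second construction in node records by secret sharing, again with $\rho=G/3$. A *type* is a pair $t=(l,\eta)\in[2n^2]\times\{\pm1\}$. Draw $\vartheta$ and a symmetric array $(V_{ll'})$ whose entries with $l\le l'$ are independent copies of $V$. Put
$$X_{tt'}=\vartheta+\rho\,\eta\eta'V_{ll'}.$$
For each pair of distinct types, write $X_{tt'}=K_{tt'}+K_{t't}$ in the torus $\mathbb R^d/(2G\mathbb Z)^d$, drawing one of the two shares uniformly and independently. The record of type $t$ is $(t,X_{tt},(K_{tt'})_{t'\ne t})$, and the data distribution is uniform on these records.

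Two records determine $X_{tt'}$ by a fixed symmetric rule, which defines the loss. For malformed records, project the decoded vector onto the ball of radius $2G/3$. Averaging over $\eta'$ shows that $h=0$ and $R(w)=\Psi(w)-\langle w,\vartheta\rangle$ for every realization of the array.

With probability at least $1/2$, independently of $\vartheta$, the $n$ sampled types have distinct values of $l$. Given such types, the joint law of $\vartheta$ and the sample can be simulated from $N=n(n+1)/2$ observations $(Y_{ij})_{i\le j}$ as follows.

- Store $Y_{ii}$ in $z_i$.
- For $i<j$, give $z_j$ a uniform share, and give $z_i$ the difference between $Y_{ij}$ and that share.
- Draw all other shares uniformly.

Only $z_i$ depends on the block $(Y_{ij})_{j\ge i}$, so the simulation preserves privacy. Lemma A.4 gives the same bound up to a constant factor. □

### A.4 Proofs of Corollaries 2 and 3

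*Corollary 2.* The loss is $1$-Lipschitz, and $d\le p^2$. For fixed $z$,
$$\mathbb E_{z'}|\ell(w,z,z')-\ell(w',z,z')|\le\mathbb E_{x'}|x^\top(w-w')x'|\le\sqrt\chi\,\|w-w'\|.$$
Hence $h$ is $2\sqrt\chi$-Lipschitz, and case (a) of Theorem 3 applies. □

*Corollary 3.* Here $G=1$. Let $\Phi$ be the distribution function of $\xi$. Given $B=B_{12}$, the expected loss has gradient $(2\Phi(\langle w-w_*,B\rangle)-1)B$. It follows that
$$\|\nabla h(w,z)\|\le4c_2\|w-w_*\|\ \text{ for all }w,\qquad\langle\nabla R(w),w-w_*\rangle\ge2c_1\mu\|w-w_*\|^2\ \text{ for }w\in\mathcal W.$$
Every $\alpha$-stationary point is therefore within $\alpha/(2c_1\mu)$ of $w_*$.

Take $\sigma=n^{-1/2}$, so that $\alpha\le5\Gamma n^{-1/2}(n^{-1/2}+p/(n\epsilon))$. The hypothesis gives $2c_2\alpha/(c_1\mu)<\sigma$. Thus $h$ is $\sigma$-Lipschitz near every $\alpha$-stationary point. Theorem 3 gives
$$\|w_{\rm priv}-w_*\|\le\frac\alpha{2c_1\mu}+\frac{\alpha D}{n^3}\le\frac{\alpha}{c_1\mu},$$
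since $2c_1D\le1$ and $\mu\le1$. □

### A.5 Polynomial-Time Implementation

Assume that values and subgradients of each $f_e$, and projections onto $\mathcal W$, can be computed. Finding $\nu(S)$ is a maximum degree-constrained subgraph problem, which is solvable in polynomial time.

To solve (5), add the term $\frac{\lambda}{2n^2}\big(\|w-c\|^2+\sum_i\|u_i\|^2\big)$. Since $F_e\ge F_e(c)-G^2/(2\lambda)$, comparison with $(c,0)$ shows that the new minimizer has $\|u_i\|\le n^2G/\lambda$. It therefore satisfies (6) up to residuals of norm at most $G$. These residuals fit within the bounds already used.

- In Lemma 3, the error at a node becomes at most $10sG+2G\le2sL$. The error in the total for each dataset becomes at most $s(T+G)+5s^2G/2+G\le3sT/2$.
- In Lemma A.1, the inequality $\langle r_i,u_i\rangle\le-2\tau\|u_i\|$ still holds. In part (i), $\kappa\tau$ becomes $\kappa\tau+G$, which still gives $U\le ka$ because $\Lambda\ge5$. In part (ii), the extra $G$ is covered by the bound $2\kappa b$.

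Theorems 1–3 thus hold for the modified problem. That problem is strongly convex, so the ellipsoid method finds its minimizer to distance $\eta G/\lambda$ with $\operatorname{poly}(n,d,\ln(1/\eta))$ operations and oracle calls.

The solutions enter Algorithm 2 only through the probabilities $q_i$, the noisy tests and the mean of the Gaussian. Both $a$ and $\varsigma$ are at least $G/(\lambda\operatorname{poly}(n))$. Taking $\eta=\delta/\operatorname{poly}(n)$ therefore changes the law of the output by at most $\delta/n^2$ in total variation, on every input. The implemented algorithm is $(\epsilon,2\delta)$-DP, and its failure probability increases by at most $n^{-2}$. Replacing $\delta$ by $\delta/2$ restores the original privacy level.
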